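\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}

\title{\textbf{A short proof of the convergence of dynamic string-averaging CQ-methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brooke, Censor and Gibali showed that their dynamic string-averaging CQ-method converges weakly to a solution of the multiple-operator split common fixed point problem for cutters. We give a short, self-contained proof of this theorem. The proof follows one number per iteration, the largest residual met along the strings. This number bounds the length of every step, and its square is bounded by a fixed multiple of the progress toward any solution. No property of products or averages of operators has to be established, and no convergence theorem is quoted.
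\end{abstract}

\section{Introduction}

\subsection{Motivation}

We revisit the main convergence theorem of \citet[Theorem 2]{bcg21}, which brings together two techniques of feasibility-seeking.

\textbf{Split feasibility}. In a split problem, some constraints bear on an unknown vector and others on its images under linear operators. In radiation therapy treatment planning, the application pursued by \citet{bcg21}, the unknown holds the beamlet intensities and each image holds the doses received by one anatomical structure. The CQ-algorithm of \citet{byrne02} handles a constraint on an image by pulling its residual back with the adjoint operator.

\textbf{String-averaging}. A string-averaging method runs several sequences of operators from the current iterate and averages the resulting points. It is called dynamic when the sequences and the weights may change between iterations.

\textbf{The cost of the existing analysis}. One iteration of the combined method is thus built in three layers: pull-backs, products and averages. The existing analysis carries the hypotheses through these layers one at a time, and then invokes a general convergence theorem. Our aim is to remove this work altogether.

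\subsection{Contribution}

The problem to be solved is the following.

\begin{problem}\label{prob}
\textbf{The multiple-operator split common fixed point problem (MOSCFPP)}. The data are real Hilbert spaces $\HH$ and $\KK$ and, for each $i\in\Gamma:=\{1,\ldots,p\}$, operators $U_i:\HH\to\HH$ and $T_i:\KK\to\KK$ and a bounded linear operator $A_i:\HH\to\KK$. Find a point of
\begin{equation}
\Omega:=\{x\in\HH\mid U_ix=x\text{ and }T_iA_ix=A_ix\text{ for all }i\in\Gamma\}.
\end{equation}
\end{problem}

As in the original theorem, the two families have the same size, which can be arranged by adding identity operators. The original formulation also names a set $\Phi$ that does not enter the algorithm; see Remark \ref{rem:statement}(i).

We prove the theorem in arbitrary Hilbert spaces, with variable strings and weights, and without assuming that the $U_i$ or the $T_i$ are continuous. We view the whole method as made of steps of a single kind, each of which satisfies
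\[
(\text{length})^2\;\le\;(\text{residual})^2\;\le\;\text{decrease of the squared distance to a solution}.
\]
The right inequality, applied to the step with the largest residual, shows that all residuals tend to zero. The left inequality then shows that they are evaluated ever closer to the current iterate. The demi-closedness hypothesis can therefore be applied directly to the given operators.

\subsection{Structure of the paper}

Section \ref{sec:review} compares our argument with earlier ones and records what we borrow. Section \ref{sec:prelim} contains the definitions and Opial's lemma, and Section \ref{sec:method} recalls the method. The theorem is stated and proved in Section \ref{sec:conv}.

\section{A brief review of convergence proofs for ``split problems''}\label{sec:review}

Split feasibility goes back to \citet{ce94}, and its fixed point version to \citet{cs09}. For Problem \ref{prob}, \citet{bcg21} first pass to an equivalent common fixed point problem in $\HH$. They then use preservation results of \citet{ceg12,ceg15,ceg16} and the modular string-averaging theorem of \citet[Theorem 4.1]{rz16}. That modular framework has since been extended by \citet{bc26}.

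The most economical route to the full theorem that we know in the literature combines the properties of Landweber-type operators \citep{wx11,ceg16} with the theory of weakly regular sequences of operators of \citet{crz18}. Before the concluding appeal to Opial's lemma, it requires three groups of results.

(a) \textit{Fixed points and strong quasi-nonexpansiveness}. For each of the three layers one identifies the fixed point set and shows that strong quasi-nonexpansiveness is inherited, with a controlled constant. See \citet[Corollary 9]{ceg16} and \citet[Facts 2.7(i) and 2.8(i)]{crz18}. This yields $x^{k+1}-x^k\to0$.

(b) \textit{Reverse estimates}. For each layer one shows that a small displacement of the compound operator forces small displacements of its constituents. See the proof of \citet[Theorem 8(iv)]{ceg16} and \citet[Facts 2.7(iii) and 2.8(iii)]{crz18}.

(c) \textit{Inheritance of demi-closedness}. One passes demi-closedness through each layer, in a form that allows the operators to vary with $k$. See \citet[Theorem 8(iv)]{ceg16} and \citet[Theorems 5.1 and 5.4]{crz18}.

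Our proof neither quotes nor reproves (a)--(c). They arise because progress is measured by the displacement $x^{k+1}-x^k$. An adjoint can shrink a residual, and steps can cancel within a string or across strings, so the residuals must afterwards be recovered from this displacement. We never estimate it.

The tools that remain are classical. The computation in Lemma \ref{lem:step} is the usual one for CQ-type methods. In particular, \citet{mou10} keeps the residual in the distance estimate for a single pair of operators, and cyclic methods are treated by \citet{wx11} and \citet{wc13}. Controlling the intermediate points of a string by the loss of distance appears, for metric projections in one space, in \citet{cz13}. Regarding a constraint in $\HH$ as a constraint on the image under the identity is a familiar device in problems with multiple output sets \citep[see, e.g.,][]{rt21}. What we add is the observation that, when organized around the largest residual, these tools alone prove the whole theorem.

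\section{Preliminaries}\label{sec:prelim}

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, $Id$ for the identity, $A^\star$ for the adjoint of $A$, and $\Fix(T)$ for the fixed point set of $T$. A \textit{weak cluster point} of a sequence is the weak limit of one of its subsequences.

\begin{definition}\label{def}
Let $T$ map a real Hilbert space into itself.

(i) $T$ is a \texttt{cutter} if it has a fixed point and $\langle v-Tv,\,Tv-u\rangle\ge0$ for all $v$ and all $u\in\Fix(T)$.

(ii) $T-Id$ is \texttt{demi-closed at zero} if $v^n\rightharpoonup v$ and $Tv^n-v^n\to0$ together imply $Tv=v$.
\end{definition}

The next lemma goes back to \citet{opial67}; see also \citet[Theorem 2.16(ii)]{bb96}. We include its standard proof.

\begin{lemma}\label{lem:opial}
Let $\emptyset\ne\Omega\subseteq\HH$. Suppose that $\|x^k-z\|$ is nonincreasing in $k$ for every $z\in\Omega$, and that all weak cluster points of $\{x^k\}_{k=0}^\infty$ lie in $\Omega$. Then $\{x^k\}_{k=0}^\infty$ converges weakly to a point of $\Omega$.
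\end{lemma}

\begin{proof}
The sequence is bounded, so it suffices to show that any two weak cluster points $u$ and $v$ coincide. Both lie in $\Omega$, hence
\[
2\langle x^k,u-v\rangle=\|x^k-v\|^2-\|x^k-u\|^2+\|u\|^2-\|v\|^2
\]
converges. Taking its limit along the two subsequences gives $\langle u,u-v\rangle=\langle v,u-v\rangle$, that is, $u=v$.
\end{proof}

\section{The dynamic string-averaging CQ-method}\label{sec:method}

We recall the method of \citet{bcg21} in their notation. For each $j\in\Gamma$ fix $\gamma_j>0$ with $\gamma_j\|A_j\|^2\le1$, and put
\begin{equation}\label{eq:V}
V_j:=Id-\gamma_jA_j^\star(Id-T_j)A_j
\end{equation}
and $R_j:=U_jV_j$. A \textit{string} of length $q$ is a vector $t=(t_1,\ldots,t_q)$ with entries in $\Gamma$, and its operator is $Z[t]:=R_{t_q}\cdots R_{t_1}$. A finite set $\Theta$ of strings is \textit{fit} if every index in $\Gamma$ occurs in at least one of them.

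Fix $\Delta>0$ and a positive integer $\bar q$. Let $\mathcal M_*$ consist of the pairs $(\Theta,w)$ in which $\Theta$ is a fit set of strings of length at most $\bar q$, and the weights satisfy
\begin{equation}
w(t)\ge\Delta\ \text{ for all }t\in\Theta,\qquad\sum_{t\in\Theta}w(t)=1.
\end{equation}
The original conditions $\gamma_j\|A_j\|^2<1$, $\Delta<1/p$ and $\bar q\ge p$ are a special case of this setting.

\begin{algo}\label{alg}
\textbf{The dynamic string-averaging CQ-method}

\textbf{Initialization}: Take any $x^0\in\HH$.

\textbf{Iterative step}: For $k=0,1,2,\ldots$, take any $(\Theta_k,w_k)\in\mathcal M_*$ and set
\begin{equation}
x^{k+1}:=\sum_{t\in\Theta_k}w_k(t)Z[t](x^k).
\end{equation}
\end{algo}

\section{Convergence}\label{sec:conv}

The operators $U_i$ are themselves of the form (\ref{eq:V}). Indeed, extend the data by
\[
A_{p+i}:=Id\text{ on }\HH,\qquad T_{p+i}:=U_i,\qquad\gamma_{p+i}:=1\qquad(i\in\Gamma).
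\]
Then (\ref{eq:V}) gives $V_{p+i}=U_i$, and $\gamma_j\|A_j\|^2\le1$ holds for all $1\le j\le2p$. For each such $j$ we call the passage from a point $y\in\HH$ to $V_jy$ a \textit{step}, and
\begin{equation}
\rho_j(y):=\sqrt{\gamma_j}\,\|A_jy-T_jA_jy\|
\end{equation}
its \textit{residual}. Thus every string consists of at most $2\bar q$ steps, and $\Omega$ is the set where $\rho_1,\ldots,\rho_{2p}$ all vanish.

\begin{lemma}\label{lem:step}
Let $1\le j\le2p$ and let $T_j$ be a cutter. Then, for all $y\in\HH$ and $z\in\Omega$,
\begin{equation}\label{eq:step}
\|y-V_jy\|^2\;\le\;\rho_j(y)^2\;\le\;\|y-z\|^2-\|V_jy-z\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$ and put $r:=Ay-TAy$, so that $y-Vy=\gamma A^\star r$. The left inequality follows from $\gamma\|A^\star\|^2\le1$. Since $T$ is a cutter and $Az\in\Fix(T)$,
\[
\langle y-Vy,\,y-z\rangle=\gamma\langle r,\,Ay-Az\rangle=\gamma\|r\|^2+\gamma\langle r,\,TAy-Az\rangle\ge\rho(y)^2.
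\]
Hence $\|y-z\|^2-\|Vy-z\|^2=2\langle y-Vy,\,y-z\rangle-\|y-Vy\|^2\ge\rho(y)^2$.
\end{proof}

We can now prove Theorem 2 of \citet{bcg21}.

\begin{theorem}\label{thm}
Suppose that $\Omega\ne\emptyset$ and that, for every $i\in\Gamma$, the operators $U_i$ and $T_i$ are cutters with $U_i-Id$ and $T_i-Id$ demi-closed at zero. Then every sequence $\{x^k\}_{k=0}^\infty$ produced by Algorithm \ref{alg} converges weakly to a point of $\Omega$.
\end{theorem}

\begin{proof}
Let $\varepsilon_k$ be the largest residual among the finitely many steps made in computing the points $Z[t](x^k)$, $t\in\Theta_k$, and let $z\in\Omega$. By the right inequality in (\ref{eq:step}), no step increases the squared distance to $z$, and one step decreases it by at least $\varepsilon_k^2$. The string containing that step has weight at least $\Delta$. So, by convexity of $\|\cdot\|^2$,
\begin{equation}\label{eq:descent}
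\|x^{k+1}-z\|^2\le\sum_{t\in\Theta_k}w_k(t)\,\|Z[t](x^k)-z\|^2\le\|x^k-z\|^2-\Delta\varepsilon_k^2.
\end{equation}
Hence $\|x^k-z\|$ is nonincreasing and $\varepsilon_k\to0$.

Fix $j\in\{1,\ldots,2p\}$. Since $\Theta_k$ is fit, iteration $k$ applies $V_j$ at some point $y^k$. This point is reached from $x^k$ in fewer than $2\bar q$ steps, each of length at most $\varepsilon_k$ by the left inequality in (\ref{eq:step}). Thus
\begin{equation}\label{eq:near}
\|y^k-x^k\|\le2\bar q\,\varepsilon_k\to0\qquad\text{and}\qquad\rho_j(y^k)\le\varepsilon_k\to0.
\end{equation}
If $x^{k_n}\rightharpoonup x$, then (\ref{eq:near}) and the weak continuity of bounded linear operators give $A_jy^{k_n}\rightharpoonup A_jx$ and $(T_j-Id)A_jy^{k_n}\to0$. By demi-closedness, $T_jA_jx=A_jx$. As $j$ was arbitrary, every weak cluster point $x$ lies in $\Omega$, and Lemma \ref{lem:opial} completes the proof.
\end{proof}

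The following remarks are not needed for the proof.

\begin{remark}\upshape
The same argument allows over-relaxation. Suppose only that $\gamma_j>0$ and $\gamma_j\|A_j\|^2\le\theta<2$ for $1\le j\le2p$. The proof of Lemma \ref{lem:step} then bounds the squared length of a step above by $\theta\rho_j(y)^2$, and the decrease of the squared distance below by $(2-\theta)\rho_j(y)^2$. Only the constants in (\ref{eq:descent}) and (\ref{eq:near}) change. So Theorem \ref{thm} holds whenever $0<\gamma_i<2/\|A_i\|^2$. Taking $\gamma_{p+i}:=\lambda_i\in(0,2)$, one may also replace $U_i$ by $Id+\lambda_i(U_i-Id)$.
\end{remark}

\begin{remark}\label{rem:statement}\upshape
Two points in the wording of \citet{bcg21} need interpretation. In both we follow the reading used in their proof, and in both the theorem would otherwise be false.

(i) Their problem also asks that the solution lie in a closed convex set $\Phi$, which appears neither in their algorithm nor in their description of the solution set (their Lemma 2(i)). Every $x^0\in\Omega$ generates a constant sequence. Hence the limit can lie in $\Phi$ for all starting points only if $\Omega\subseteq\Phi$, and in that case their statement is Theorem \ref{thm}. Any other $\Phi$ that meets $\Omega$ can be enforced by adding to $\Gamma$ an index whose operator $U$ is the metric projection onto $\Phi$ and whose operator $T$ is $Id$.

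(ii) Their definition of demi-closedness is printed with an ordinary arrow where Definition \ref{def}(ii) has $\rightharpoonup$, while their proof invokes Opial's principle, which is the weak form. To see that the norm form would not suffice, let $e_0,e_1,\ldots$ be orthonormal. Let $u^0,u^1,\ldots$ run along the quarter circles from $e_n$ to $e_{n+1}$, $n\ge1$, covering the $n$th in $2^n$ equal arcs. Then $u^k\rightharpoonup0$ and $\sum_k\|u^{k+1}-u^k\|^2<\infty$. Put
\[
x^k:=a_k(e_0+u^k),\qquad a_k:=\prod_{m<k}\bigl(1-\tfrac14\|u^{m+1}-u^m\|^2\bigr).
\]
Then $\langle x^k-x^{k+1},x^{k+1}\rangle=0$, and $a_k$ decreases strictly to some $a>0$. So $x^k\rightharpoonup ae_0$, and no subsequence converges in norm. Define $Ux^k:=x^{k+1}$, and $Ux:=0$ at all other points. This is a cutter with $\Fix(U)=\{0\}$. If $v^n\to v$ and $Uv^n-v^n\to0$, then $\{v^n\}$ meets only finitely many of the $x^k$, each finitely often. Thus $Uv^n=0$ for large $n$, and $v=0$, so the norm form holds. Yet for $p=1$, $U_1=U$, $T_1=Id$ and the single string $(1)$, Algorithm \ref{alg} generates $\{x^k\}$, whose weak limit is not in $\Omega=\{0\}$.
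\end{remark}

\section{Conclusions}

Weak convergence of the dynamic string-averaging CQ-method follows from the one-step estimate (\ref{eq:step}) and Opial's lemma. Each hypothesis has one role. The cutter property and the bound on $\gamma_j$ give (\ref{eq:step}), the lower bound on the weights gives (\ref{eq:descent}), fitness and the bound on the string lengths give (\ref{eq:near}), and demi-closedness identifies the cluster points. Like the original theorem, the result does not cover projections onto the non-convex sets that arise from percentage violation constraints in treatment planning.

\end{document}
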